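# Clustering for All Bregman Divergences at Once: an Asymptotic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The best center of a cluster is its mean, whichever Bregman divergence measures the loss. Only the best partition depends on the divergence. We ask how to partition a density $P$ on $\mathbb R^d$ into $k$ clusters when an adversary picks the divergence afterwards. For generators with gradients in a convex body $K$, we prove that the minimax error is asymptotic to $\kappa_d|K|^{1/d}\|P\|_{d/(d+1)}k^{-2/d}$, and that the centers have limiting density proportional to $P^{d/(d+1)}$. The price of not knowing the divergence converges to a constant depending only on $d$. It equals $3$ on the line and $14/5$ in the plane, and tends to $2$ as $d\to\infty$.

## 1 Introduction

Bregman clustering [1] extends $k$-means to the losses generated by convex functions. The extension works because the mean of a cluster minimizes all of these losses. A partition and its cluster means therefore form a summary of the data that can be evaluated under any Bregman divergence.

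Which partition to use is another matter. Liu and Belkin [9] analyzed the regime of many clusters, and found that both the error and the distribution of optimal centers depend on the Hessian of the generator. Kullback-Leibler clustering pulls centers toward the axes, for example, while norm-like clustering pushes them away. Yet a summary is often computed once and then used for many purposes. Where should the centers go if the divergence is not yet known, and how much does this ignorance cost?

We answer both questions as $k\to\infty$. The answers do not follow from the formula for a fixed divergence, because an adversary who has seen the partition can put creases in the generator at the scale of single cells. We show that this multiplies the error by a constant independent of the distribution and of the gradient constraint. We compute that constant in dimensions one and two, and find its high-dimensional limit. The geometry of the problem is set by an optimal transport map, and the centers are distributed like those of $k$-medians. To our knowledge, these are the first sharp asymptotics for this problem beyond the uniform distribution on an interval.

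## 2 Preliminaries and Existing Work

### 2.1 Quantization with a known divergence

We write $|A|$ for volume, $B=[-\frac12,\frac12]^d$, $q(x)=\frac12|x|^2$, and $\|f\|_p=(\int |f|^p)^{1/p}$. The cofactor matrix $\operatorname{cof}H$ of a symmetric matrix is $(\det H)H^{-1}$, extended by continuity. For convex $\phi$, the Laplacian $\Delta\phi$ is a nonnegative measure.

The Bregman divergence generated by a differentiable convex function $\phi$ is
$$D_\phi(x,a)=\phi(x)-\phi(a)-\langle x-a,\nabla\phi(a)\rangle .$$
Let $f\ge0$ be a weight, $A$ a Borel set with $f$-centroid $a$, and $\Pi$ a finite family of disjoint Borel sets. Define
$$J_f(A,\phi)=\int_A\big(\phi(x)-\phi(a)\big)f(x)\,dx,\qquad L_f(\Pi,\phi)=\sum_{A\in\Pi}J_f(A,\phi). \tag{1}$$
Cells of zero mass are ignored, and we drop the subscript when $f=1$. For differentiable $\phi$ we have $J_f(A,\phi)=\int_AD_\phi(x,a)f(x)\,dx$.

**Basic properties.** We use three facts throughout.

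- $J_f(A,\phi)$ is linear in $\phi$ and vanishes on affine functions.
- For convex $\phi$, it is the minimum of $\int_A(\phi-\ell)f$ over affine $\ell\le\phi$. Hence shrinking cells, splitting cells or lowering $f$ cannot increase the loss.
- If $T(y)=z+My$ is invertible, then $J(TA,\phi)=|\det M|\,J(A,\phi\circ T)$.

**Asymptotics for a fixed generator.** Let $V_k(P,\phi)$ be the infimum of $L_P(\Pi,\phi)$ over partitions with at most $k$ cells. Liu and Belkin [9] obtained, under regularity assumptions,
$$\lim_{k\to\infty}k^{2/d}V_k(P,\phi)=\gamma_d\,\big\|(\det\nabla^2\phi)^{1/d}P\big\|_{d/(d+2)}, \tag{2}$$
with limiting centroid density proportional to $(\det\nabla^2\phi)^{1/(d+2)}P^{d/(d+2)}$. Boutoille and Pagès [4] recently gave a fully rigorous proof of (2) for a broad class of $C^2$ generators. Related formulas govern the approximation of convex bodies by polytopes [7].

We need only the Euclidean case, Zador's theorem [6]:
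$$n^{2/d}\min_{\#\Gamma\le n}\int_B\tfrac12\operatorname{dist}(x,\Gamma)^2dx\ \longrightarrow\ \gamma_d. \tag{3}$$
Here $\gamma_1=\frac1{24}$, $\gamma_2=\frac5{36\sqrt3}$ and $\gamma_d\ge\frac{d}{2(d+2)}\omega_d^{-2/d}$, where $\omega_d$ is the volume of the unit ball.

### 2.2 Many convex losses at once

Painsky and Wornell [14] bound certain classes of Bregman divergences by a multiple of the Kullback-Leibler divergence, so that one clustering controls a whole class. For fixed $k$, Whitmeyer [16] characterizes the summaries that cannot be improved for all convex functions simultaneously; see also [3]. These results do not determine the minimax error.

The loss (1) is also the error of a cubature rule on a convex integrand. On the cube, the optimal order of such errors is $k^{-2/d}$ [8]. For the uniform weight on an interval, optimal quadrature of convex functions with bounded slope is known exactly [17], and our value $\kappa_1=1/8$ is implicit there.

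**Optimal transport.** We use the theorem of Brenier [5] in McCann's form [10, 11]. Given probability densities $\rho_0,\rho_1$ on $\mathbb R^d$, there is a convex function $u$ whose gradient pushes $\rho_0$ to $\rho_1$. Any such $u$ satisfies $\rho_1(\nabla u)\det\nabla^2u=\rho_0$ almost everywhere on $\{\rho_0>0\}$, where $\nabla^2u$ is the Alexandrov Hessian.

## 3 Asymptotic Analysis of Minimax Bregman Quantization

Since the loss is linear in the generator, the adversary needs a normalization. We bound the gradient and assume nothing about the Hessian.

**Definition 1.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal F(K)$ be the set of convex $\phi:\mathbb R^d\to\mathbb R$ whose subgradients all lie in $K$. With $\Pi$ ranging over partitions of $\mathbb R^d$ into at most $k$ cells, the minimax and maximin errors are*
$$U_k(P,K)=\inf_\Pi\sup_{\phi\in\mathcal F(K)}L_P(\Pi,\phi),\qquad W_k(P,K)=\sup_{\phi\in\mathcal F(K)}V_k(P,\phi).$$

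**Remark:** **(a)** If $K$ is the unit ball, $\mathcal F(K)$ consists of all 1-Lipschitz convex functions. **(b)** Mollification preserves $\mathcal F(K)$ and converges uniformly, so both suprema may be restricted to smooth generators. **(c)** A convex function at bounded distance from a member of $\mathcal F(K)$ is again a member, since its slopes at infinity are the same.

We assume that for some $\eta>0$ and some $s\in[1,\infty)$ with $s>d/2$,
$$\|P\|_*:=\big\|(1+|x|)^{1+d-d/s+\eta}P\big\|_s<\infty. \tag{A}$$
This holds, for instance, if $P\le C(1+|x|)^{-d-1-\epsilon}$. No continuity is required. By Hölder's inequality,
$$\int(1+|x|)^{1+\eta/2}P\le C\|P\|_*, \tag{4}$$
and consequently $\|P\|_{d/(d+1)}<\infty$. Constants $C$ depend only on $d,s,\eta,K$.

### 3.1 Asymptotic minimax error

**Intuition.** For smooth $\phi\in\mathcal F(K)$ we have $\int\det\nabla^2\phi\le|K|$. By Hölder's inequality, the norm in (2) is then at most $|K|^{1/d}\|P\|_{d/(d+1)}$. Equality requires
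$$\det\nabla^2\phi=|K|\,\rho_*,\qquad \rho_*:=\frac{P^{d/(d+1)}}{\int P^{d/(d+1)}}. \tag{5}$$
This is the Monge-Ampère equation for transporting $\rho_*$ to the uniform distribution on $K$. We call the transport potential $\phi_*$ the *least favorable generator*. One expects the adversary to start from $\phi_*$ and add small creases adapted to the partition.

We now make this precise. All proofs are in the Appendix. We begin with a crude bound, used to dispose of negligible regions.

**Lemma 1.** *Let $f\ge0$ and $n\ge1$.*

*(a) If $R$ is a closed cube of side $h$ and $f\in L^s(R)$, there is a partition $\Pi$ of $R$ into at most $n$ cells such that, for all convex $\phi:\mathbb R^d\to\mathbb R$,*
$$L_f(\Pi,\phi)\le Ch^{2-d/s}\|f\|_{L^s(R)}\,n^{-2/d}\,\Delta\phi(R).$$

*(b) $U_n(f,K)\le C\|f\|_*\,n^{-2/d}$.*

**The coefficient.** We measure the effect of creases by a local problem. Let $\mathcal G$ be the set of convex functions on $\mathbb R^d$ that equal $q$ outside $B$. Put
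$$\kappa_d=\liminf_{n\to\infty}\ n^{2/d}\inf_\Pi\sup_{\phi\in\mathcal G}L(\Pi,\phi), \tag{6}$$
where $\Pi$ ranges over partitions of $B$ into at most $n$ cells. Every $\phi\in\mathcal G$ has $\Delta\phi(B)=d$, and $q\in\mathcal G$. Hence $\gamma_d\le\kappa_d<\infty$.

Perturbations from $\mathcal G$ can be inserted into a smooth generator independently at many places. This gives a lower bound. For a partition $\Pi_k$, let $\nu_k=\frac1k\sum\delta_a$ be its *centroid measure*, with one term for each cell of positive mass.

**Lemma 2.** *Let $\Omega$ be open and convex, let $f\ge0$ vanish outside $\Omega$ with $\|f\|_*<\infty$, and let $w\in C^2(\Omega)$ be convex and Lipschitz. For $k$ in an infinite set, let $\Pi_k$ partition $\Omega$ into at most $k$ cells. Suppose that*

- *$L_f(\Pi_k,\phi^\circ)\to0$ for some smooth $\phi^\circ$ on $\mathbb R^d$ with positive definite Hessian;*
- *$\nu_k$ converges vaguely to a measure $\nu$, whose absolutely continuous part has density $\rho$.*

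*Then, with $0\cdot\infty=0$,*
$$\liminf_k\ k^{2/d}\sup_\phi L_f(\Pi_k,\phi)\ \ge\ \kappa_d\int_\Omega f\,(\det\nabla^2w)^{1/d}\rho^{-2/d},$$
*where $\phi$ ranges over convex functions on $\Omega$ equal to $w$ outside a compact subset of $\Omega$. For the single function $\phi=w$, the inequality holds with $\gamma_d$ in place of $\kappa_d$.*

The main difficulty is the matching upper bound. A general generator can have long creases and need not resemble a quadratic. The next lemma shows that such generators give the adversary nothing more.

**Lemma 3.** *Let $\epsilon>0$ and $0<\lambda<1$.*

*(a) For some $n$, there is a partition $\mathcal A$ of $\lambda B$ into at most $n$ cells such that every smooth convex $\psi:\mathbb R^d\to\mathbb R$ satisfies*
$$L(\mathcal A,\psi)\le\frac{\kappa_d+\epsilon}{d}\,n^{-2/d}\int_B\Delta\psi. \tag{7}$$

*(b) For some $n$, there is a random partition of $\lambda B$ into at most $n$ cells for which (7) holds in expectation, with $\gamma_d$ in place of $\kappa_d$.*

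We will tile space with affine copies of $\mathcal A$, shaped by the Hessian of $\phi_*$. The next lemma sums their errors and avoids any regularity theory for (5).

**Lemma 4.** *There are smooth $\phi_j\in\mathcal F(K)$ such that $\int\det\nabla^2\phi_j=|K|$, $\det\nabla^2\phi_j\to|K|\rho_*$ almost everywhere on $\{P>0\}$, and*
$$\int\operatorname{tr}\big(\operatorname{cof}(\nabla^2\phi_j)\,\nabla^2\phi\big)\le d\,|K|\quad\text{for all smooth }\phi\in\mathcal F(K). \tag{8}$$

Together these give our main result.

**Theorem 1.** *Under (A),*
$$\lim_{k\to\infty}k^{2/d}U_k(P,K)=\kappa_d\,|K|^{1/d}\,\|P\|_{d/(d+1)},$$
$$\lim_{k\to\infty}k^{2/d}W_k(P,K)=\gamma_d\,|K|^{1/d}\,\|P\|_{d/(d+1)}.$$
*In particular, $U_k/W_k$ converges to $\theta_d:=\kappa_d/\gamma_d$, whatever $P$ and $K$ are.*

**Remark:** In $W_k$ the generator may depend on $k$. The second limit therefore includes a sharp upper bound that is uniform over a class with unbounded Hessians, which (2) does not provide.

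### 3.2 The Limit Distribution of Centroids

Call a sequence of partitions $\Pi_k$, with at most $k$ cells each, *asymptotically minimax* if $\sup_{\phi\in\mathcal F(K)}L_P(\Pi_k,\phi)/U_k(P,K)\to1$.

**Theorem 2.** *Under (A), the centroid measures of every asymptotically minimax sequence converge weakly to the probability measure with density $\rho_*\propto P^{d/(d+1)}$.*

**Remark:** The limit does not depend on $K$. It coincides with the limit for $k$-medians [6], although every smooth Bregman divergence is locally quadratic. In our construction, $K$ affects only the shapes of the cells.

**Example 1: Gaussian data.** For $P=N(0,\Sigma)$, minimax centroids follow $N(0,(1+\frac1d)\Sigma)$, whereas $k$-means centroids follow $N(0,(1+\frac2d)\Sigma)$. Thus optimal $k$-means partitions of a Gaussian are not asymptotically minimax for any $K$.

**Example 2: Squared Euclidean distance.** If $P$ is uniform on $K$, the transport map is the identity. The least favorable generator is then $q$ on the support.

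**Example 3: Kullback-Leibler divergence.** Let $0<a<b$, let $P\propto\prod_iz_i^{-(d+1)/d}$ on $[a,b]^d$, and let $K=[\ln a,\ln b]^d$. On the support, the least favorable generator is $\sum_i(z_i\ln z_i-z_i)$.

**Example 4: Itakura-Saito divergence.** Similarly, $-\sum_i\ln z_i$ is least favorable for $P\propto\prod_iz_i^{-2(d+1)/d}$ on $[a,b]^d$ and $K=[-1/a,-1/b]^d$.

## 4 The Price of an Unknown Divergence

We now evaluate $\theta_d$.

**Theorem 3.** *We have $\theta_1=3$ and $\theta_2=14/5$. Moreover, $\theta_d\ge2$ for all $d$, and $\theta_d\le2+O(\log d/d)$ as $d\to\infty$.*

For the lower bounds, the adversary replaces $q$ by its piecewise linear interpolant on the Delaunay triangulation of the centroids. This raises the generator without changing its values at the centroids. The loss becomes the usual quantization error plus an interpolation error, which is half the quadratic dual quantization error of Pagès and Wilbertz [13]. Against a lattice partition, no member of $\mathcal G$ does asymptotically better.

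**Case 1 (1-dimensional):** The two errors have coefficients $\frac1{24}$ and $\frac1{12}$, so $\kappa_1=\frac18$. For 1-Lipschitz generators, $U_k\sim(\int\sqrt P)^2/(4k^2)$.

**Case 2 (2-dimensional):** The hexagonal lattice minimizes both errors, and
$$\kappa_2=\frac5{36\sqrt3}+\frac9{36\sqrt3}=\frac7{18\sqrt3}.$$

**Case 3 (high-dimensional):** The interpolation error is at least the nearest-neighbor quantization error. For a good lattice covering, both have coefficient $(1+o(1))\gamma_d$.

## 5 Conclusion

We found the sharp asymptotic error and the limiting centroid distribution for clustering against an adversarial Bregman divergence. The exact values of $\kappa_d$ for $d\ge3$ remain open. Our theorems also leave out singular distributions, and generators whose gradients are unbounded on the data, such as the Kullback-Leibler generator when the support touches the axes.

# Appendix

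We repeatedly use the following form of Hölder's inequality. If $g,\rho\ge0$ and $\int\rho\le1$, then
$$\int g\,\rho^{-2/d}\ge\|g\|_{d/(d+2)}. \tag{9}$$
When the right side is finite and positive, equality forces $\rho=g^{d/(d+2)}/\int g^{d/(d+2)}$.

## Proof of Lemma 1:

(a) We use the adaptive subdivision of Birman and Solomyak [2]. By mollification we may assume that $\phi$ is smooth.

Let $\ell$ be the average of the tangent planes of $\phi$ at the points of $B$, and put $g=\phi-\ell$. Then $g\ge0$, $\int_B\nabla g=0$, and $\int_Bg=\int_B\langle\nabla g(y),y\rangle\,dy$. Convexity gives $|\nabla^2g|\le\Delta\phi$. Hence, by the Poincaré inequality,
$$\|g\|_{W^{2,1}(B)}\le C\int_B\Delta\phi. \tag{10}$$
Since $s>d/2$, the space $W^{2,1}(B)$ embeds in $L^{s'}(B)$, where $s'$ is the conjugate exponent. Hölder's inequality and scaling give, for every cube $R'$ of side $h'$,
$$J_f(R',\phi)\le C\,(h')^{2-d/s}\|f\|_{L^s(R')}\int_{R'}\Delta\phi .$$

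Normalize so that $h=1$ and $\|f\|_{L^s(R)}=1$. Given $\tau\in(0,1]$, start from $R$ and split a dyadic cube whenever $(h')^{2-d/s}\|f\|_{L^s(R')}>\tau$. The number of cubes of side $2^{-j}$ that are split is at most
$$\min\{2^{jd},\ \tau^{-s}2^{-j(2s-d)}\}.$$
Summing over $j$, the process ends with at most $C_1\tau^{-d/2}$ cubes. Their total loss is at most $C\tau\Delta\phi(R)$. Take $\tau=(C_1/n)^{2/d}$ if $n\ge C_1$, and use one cell otherwise.

(b) Let $R_j=[-2^j,2^j]^d$ for $j\ge0$, and $R_{-1}=\emptyset$. For $\phi\in\mathcal F(K)$, the divergence theorem gives $\Delta\phi(R_j)\le C2^{j(d-1)}$.

Fix $m\ge1$ and put $j_m=\lceil\frac4{d\eta}\log_2m\rceil$. For $0\le j\le j_m$, apply (a) to $f1_{R_j\setminus R_{j-1}}$ with $\lceil m/(j+1)^2\rceil$ cells. The loss on this shell is at most
$$C2^{-j\eta}(j+1)^{4/d}\|f\|_*m^{-2/d},$$
which is summable in $j$.

Make the complement of $R_{j_m}$ a single cell. Comparison with a tangent plane at the origin gives $J_f(A,\phi)\le C\int_A|x|f$ for every $A$. By (4), this last cell costs at most $C\|f\|_*m^{-2/d}$.

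We have used at most $C_2m$ cells. Take $m=\lfloor n/C_2\rfloor$ if $n\ge C_2$, and use one cell otherwise. $\square$

## Proof of Lemma 2:

Fix $\epsilon\in(0,1)$.

*Claim 1: There are $\sigma>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\mathcal A$ is a family of at most $n$ disjoint subsets of $B$ leaving volume at most $\sigma$ uncovered, then some $\phi\in\mathcal G$ has $L(\mathcal A,\phi)\ge(1-\epsilon)\kappa_dn^{-2/d}$.*

Partition the uncovered set into at most $\lceil\delta n\rceil$ cells by applying Lemma 1(a) to its indicator. Then (6) gives
$$\sup_{\phi\in\mathcal G}L(\mathcal A,\phi)\ge(\kappa_d-o(1))(n+\lceil\delta n\rceil)^{-2/d}-C\sigma^{1/s}(\delta n)^{-2/d}.$$
Choose $\delta$ small, and then $\sigma$ small. By (3), the claim also holds with $\phi=q$ and $\gamma_d$ in place of $\kappa_d$.

*Claim 2: Let $a_k(x)$ be the centroid of the cell containing $x$. For compact $E$ and $t>0$, the $f$-mass of $\{x\in E:|x-a_k(x)|\ge t\}$ tends to zero.*

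The divergence $D_{\phi^\circ}(x,a)$ increases as $a$ moves away from $x$ along a ray. By compactness, it has a positive lower bound for $x\in E$ and $|x-a|\ge t$. The claim follows from $L_f(\Pi_k,\phi^\circ)\to0$.

*Choice of local regions.* Let $g=f(\det\nabla^2w)^{1/d}(\rho+\epsilon)^{-2/d}$. For $z$ with $g(z)>0$, write
$$H=\nabla^2w(z),\qquad T(y)=z+rH^{-1/2}y,\qquad E=T(B).$$
By continuity of $\nabla^2 w$ and Lebesgue differentiation, the following hold for almost every such $z$ and all small $r$:

1. $E\subset\Omega$, and $\nabla^2w\succeq(1-\epsilon)H$ near $E$.
2. The set $E'=\{x\in E:f(x)\ge(1-\epsilon)f(z)\}$ satisfies $|E\setminus E'|\le\sigma|E|/2$.
3. $\nu(E)<(\rho(z)+\epsilon)|E|$.
4. $g(z)|E|\ge(1-\epsilon)\int_Eg$.

At each $z$ these sets have a fixed shape. By Vitali's covering theorem, countably many disjoint ones cover almost all of $\{g>0\}$. Fix a finite subfamily $\mathcal E$.

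*The loss in one region.* Let $E\in\mathcal E$. By property 3, some closed $t$-neighborhood $E_t$ has $\nu(E_t)<(\rho(z)+\epsilon)|E|$. For large $k$, therefore, at most
$$n=\lfloor k(\rho(z)+\epsilon)|E|\rfloor$$
cells have their centroid in $E_t$. Let $\mathcal A_E$ consist of their intersections with $E'$.

Since $f$ is bounded below on $E'$, Claim 2 and property 2 show that $\mathcal A_E$ leaves volume at most $\sigma|E|$ of $E$ uncovered for large $k$. Apply Claim 1 to $T^{-1}\mathcal A_E$, obtaining $\phi_E\in\mathcal G$. Put
$$\psi_E=r^2\phi_E\circ T^{-1},\qquad q_E=r^2q\circ T^{-1}.$$
Then $\nabla^2q_E=H$, and $\psi_E=q_E$ outside $E$. Using $r^2=|E|^{2/d}(\det H)^{1/d}$, we get
$$L(\mathcal A_E,\psi_E)\ge(1-\epsilon)\kappa_d|E|\,r^2n^{-2/d}\ge(1-\epsilon)\kappa_dk^{-2/d}|E|\,\frac{g(z)}{f(z)}.$$

*Gluing.* Define
$$\phi=w+(1-\epsilon)\sum_{E\in\mathcal E}(\psi_E-q_E).$$
Near $E$, this is the sum of $w-(1-\epsilon)q_E$ and $(1-\epsilon)\psi_E$, both convex there. Away from the sets $E$ it equals $w$. Thus $\phi$ is locally convex, hence convex, and is admissible. The basic properties of the loss and property 4 give
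$$L_f(\Pi_k,\phi)\ge(1-\epsilon)^2\sum_{E\in\mathcal E}f(z_E)L(\mathcal A_E,\psi_E)\ge(1-\epsilon)^4\kappa_dk^{-2/d}\int_{\bigcup\mathcal E}g,$$
where $z_E$ is the center of $E$.

Let $k\to\infty$, enlarge $\mathcal E$, and finally let $\epsilon\to0$ by monotone convergence. Taking every $\phi_E=q$ gives $\phi=w$, which proves the last assertion. $\square$

## Proof of Lemma 3:

(a) Choose partitions $\Pi_n$ of $B$, with at most $n$ cells, along a sequence of $n$ such that
$$n^{2/d}\sup_{\phi\in\mathcal G}L(\Pi_n,\phi)\to\kappa_d$$
and the centroid measures converge. In particular $L(\Pi_n,q)\to0$, so Lemma 2 applies with $\Omega=\operatorname{int}B$ and $f=1_\Omega$.

Put $\mu=\sqrt\lambda$, and let $\mathcal A_n$ be the restriction of $\Pi_n$ to $\mu B$.

*Claim: If $\psi_n$ are smooth and convex with $\int_{\mu^{-1}B}\Delta\psi_n\le1$, then*
$$S:=\limsup_n n^{2/d}L(\mathcal A_n,\psi_n)\le\kappa_d/d.$$

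Pass to a subsequence attaining $S$. By (10) on $\mu^{-1}B$, we may subtract affine functions so that the $\psi_n$ are nonnegative with bounded integrals on that cube. A convex function is at most its average over a centered ball. Hence the $\psi_n$ are uniformly bounded near $B$, and so uniformly Lipschitz on $B$. Pass to a further subsequence converging uniformly on $B$.

Given $\tau>0$, fix $m$ such that $|\psi_n-\psi_m|<\tau$ on $B$ for all large $n$. Let $b$ be a fixed smooth convex function with $b=0$ on $\mu B$ and $b\ge1$ on $\partial B$. Set
$$\xi=\psi_m-\tau+2\tau b.$$
Then $\xi<\psi_n$ on $\mu B$ and $\xi>\psi_n$ on $\partial B$. So the convex function $\max(\psi_n,\xi)$ equals $\psi_n$ on $\mu B$ and equals $\xi$ near $\partial B$.

For small $t>0$, the function $w=q-t\xi$ is convex on $B$. Let $w'$ be any convex function on $\Omega$ equal to $w$ outside a compact subset. Then
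$$w'+t\max(\psi_n,\xi)$$
is convex and equals $q$ near $\partial B$. Extended by $q$, it belongs to $\mathcal G$. Linearity and monotonicity of the loss give
$$\sup_{\phi\in\mathcal G}L(\Pi_n,\phi)\ge L(\Pi_n,w')+t\,L(\mathcal A_n,\psi_n).$$

Take the supremum over $w'$, multiply by $n^{2/d}$, and let $n\to\infty$. Since $w$ does not depend on $n$, Lemma 2 and (9) yield
$$\kappa_d\ge\kappa_d\Big(\int_B\det(I-t\nabla^2\xi)^{\frac1{d+2}}\Big)^{\frac{d+2}d}+tS
=\kappa_d-\frac{t\kappa_d}d\int_B\Delta\xi+O(t^2)+tS.$$
Letting $t\to0$ gives
$$S\le\frac{\kappa_d}d\int_B\Delta\xi\le\frac{\kappa_d}d\Big(1+2\tau\int_B\Delta b\Big).$$
Letting $\tau\to0$ proves the claim.

The sequence $\psi_n$ was arbitrary. By homogeneity, for some large $n$, every smooth convex $\psi$ satisfies
$$L(\mathcal A_n,\psi)\le\frac{\kappa_d+\epsilon}dn^{-2/d}\int_{\mu^{-1}B}\Delta\psi.$$
The scaled family $\mathcal A=\mu\mathcal A_n$ partitions $\lambda B$. It satisfies (7), even with an extra factor $\mu^2<1$ on the right.

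(b) By (3), for some $m$ there is a partition $\Pi$ of $B$ into at most $m$ cells with $L(\Pi,q)\le(\gamma_d+\epsilon)m^{-2/d}$. Extend it periodically and scale by $h=1/j$, with $j$ a large integer. Apply a uniform random translation modulo the period, followed by an independent uniform rotation.

Keep the cells that meet $\lambda B$. For small $h$ their period cubes lie inside $B$, so there are at most $n=mh^{-d}$ such cells. Taylor's formula reads
$$J(A,\psi)=\int_A\int_0^1(1-t)\,(x-a)^T\nabla^2\psi\big(a+t(x-a)\big)(x-a)\,dt\,dx.$$
We bound the loss of the kept cells by replacing $\nabla^2\psi$ with $1_B\nabla^2\psi$ and summing over all cells.

Averaging over translations reduces this sum to one period, with the Hessian replaced by the constant matrix $h^{-d}\int_B\nabla^2\psi$. Averaging over rotations replaces that matrix by $h^{-d}(\frac1d\int_B\Delta\psi)I$. The expected loss is thus at most
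$$\frac{h^2L(\Pi,q)}d\int_B\Delta\psi\le\frac{\gamma_d+\epsilon}dn^{-2/d}\int_B\Delta\psi .$$
Finally, intersect the kept cells with $\lambda B$. $\square$

## Proof of Lemma 4:

Brenier maps and cofactor matrices play related roles in Serre's determinant inequality [15]. We argue directly.

Let $u$ be a convex potential transporting $\rho_*$ to the uniform distribution on $K$. Let $\phi_*$ be the supremum of the affine minorants of $u$ with slope in $K$. Then $\phi_*\in\mathcal F(K)$, and it has the same value and gradient as $u$ wherever $\nabla u$ exists and lies in $K$. Hence $\phi_*$ is also a transport potential, and satisfies (5) almost everywhere on $\{P>0\}$.

Let $\phi_j$ be standard mollifications of $\phi_*$. The Alexandrov Hessian is the density of the absolutely continuous part of the Hessian measure. Therefore $\nabla^2\phi_j\to\nabla^2\phi_*$ almost everywhere.

The gradient of a smooth convex function $\psi$ is injective on $\{\det\nabla^2\psi>0\}$. So the area formula gives $\int\det\nabla^2\psi=|\nabla\psi(\mathbb R^d)|$.

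The Legendre transform of $\phi_*$ is finite on a dense subset of $K$, hence on $\operatorname{int}K$. Thus $\phi_*(x)-\langle x,y\rangle$ is coercive for $y\in\operatorname{int}K$. The same holds for $\phi_j$, since $\phi_j-\phi_*$ is bounded. It follows that $\nabla\phi_j(\mathbb R^d)\supset\operatorname{int}K$, and $\int\det\nabla^2\phi_j=|K|$.

For positive semidefinite $H,G$ and $t>0$,
$$\det(H+tG)\ge\det H+t\operatorname{tr}(\operatorname{cof}(H)G).$$
For invertible $H$ this follows by expanding in the eigenvalues of $H^{-1/2}GH^{-1/2}$, and the general case follows by continuity. Since $\phi_j+t\phi\in\mathcal F((1+t)K)$, integration gives
$$(1+t)^d|K|\ge|K|+t\int\operatorname{tr}\big(\operatorname{cof}(\nabla^2\phi_j)\nabla^2\phi\big).$$
Letting $t\to0$ proves (8). $\square$

## Proof of Theorem 1:

Write $N=\|P\|_{d/(d+1)}$, so that $P=N\rho_*^{(d+1)/d}$.

*Lower bounds.* For $y\in\operatorname{int}K$ and small $c>0$, the function $\phi^\circ(x)=\langle x,y\rangle+c\sqrt{1+|x|^2}$ lies in $\mathcal F(K)$ and has positive definite Hessian.

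Let $\Pi_k$ be partitions into at most $k$ cells whose worst-case loss tends to zero. Pass to any subsequence along which $\nu_k$ converges vaguely, and let $\rho$ be the density of the absolutely continuous part of the limit.

Apply Lemma 2 with $\Omega=\mathbb R^d$ and $w=\phi_j$. The competitors in that lemma belong to $\mathcal F(K)$, by part (c) of the remark after Definition 1. Letting $j\to\infty$ and using Fatou's lemma,
$$\liminf_k k^{2/d}\sup_{\phi\in\mathcal F(K)}L_P(\Pi_k,\phi)\ge\kappa_d|K|^{1/d}N\int\rho_*^{(d+2)/d}\rho^{-2/d}. \tag{11}$$
The last integral is at least $1$ by (9). Since $U_k\to0$ by Lemma 1, this applies to nearly optimal partitions and proves the lower bound for $U_k$.

For $W_k$, take $w=(1-\delta)\phi_j+\delta\phi^\circ$ and partitions nearly optimal for $w$. Their loss for $w$ tends to zero, and $w$ has positive definite Hessian. The last assertion of Lemma 2, applied along subsequences, and (9) give
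$$\liminf_k k^{2/d}W_k\ge(1-\delta)\gamma_d\big\|P(\det\nabla^2\phi_j)^{1/d}\big\|_{d/(d+2)}.$$
Let $\delta\to0$ and $j\to\infty$. Fatou's lemma gives the bound $\gamma_d|K|^{1/d}N$.

*Upper bounds.* Fix $\epsilon\in(0,1)$ and $\zeta>0$. Write $H=\nabla^2\phi_j$ and $\rho=\det H/|K|$, which is a continuous probability density. By Lemma 4 and dominated convergence, we can fix $j$ so that
$$G=\{0<P\le(1+\epsilon)N\rho^{(d+1)/d}\}\quad\text{satisfies}\quad\|P1_{G^c}\|_*<\zeta.$$

The open set $\{\rho>0\}$ contains $G$. Choose finitely many non-overlapping closed cubes $R_i$ inside it with $\|P1_{G\setminus\bigcup R_i}\|_*<\zeta$. Let $H_i,\rho_i$ be the values of $H,\rho$ at the center of $R_i$. After subdividing, we may assume that on each $R_i$,
$$(1+\epsilon)^{-1}\le\rho/\rho_i\le1+\epsilon,\qquad\operatorname{cof}H_i\preceq(1+\epsilon)\operatorname{cof}H.$$

Take $\lambda<1$, to be fixed shortly, and take $n,\mathcal A$ from Lemma 3(a). For large $k$ put
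$$M_i=\Big(\frac n{k\rho_i}\Big)^{1/d}(\det H_i)^{1/(2d)}H_i^{-1/2},\qquad\text{so that }\det M_i=\frac n{k\rho_i}.$$
In each tile $M_i(z+B)$, $z\in\mathbb Z^d$, that is contained in $R_i$, place the cells $M_i(z+\mathcal A)$. The total number of cells is at most $k\sum_i\rho_i|R_i|\le(1+\epsilon)k$.

As $k\to\infty$, the uncovered volume in $\bigcup R_i$ tends to $(1-\lambda^d)\sum_i|R_i|$. Fix $\lambda$ so close to $1$ that the restriction of $P$ to this uncovered set has $\|\cdot\|_*$-norm below $\zeta$ for large $k$.

Intersect all cells with $G$. On the set now left uncovered in $\mathbb R^d$, the norm of $P$ is at most $3\zeta$. Lemma 1(b) partitions this set into at most $\lceil\epsilon k\rceil$ cells with worst-case loss at most $C\zeta(\epsilon k)^{-2/d}$.

Now let $\phi\in\mathcal F(K)$ be smooth. By (7) and a change of variables, the unweighted loss of the cells in a tile $E\subset R_i$ is at most
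$$\frac{\kappa_d+\epsilon}d\,n^{-2/d}\int_E\operatorname{tr}(M_i^2\nabla^2\phi).$$
On $G\cap R_i$ we have $P\le(1+\epsilon)^3N\rho_i^{(d+1)/d}$. The definition of $M_i$ gives
$$\rho_i^{(d+1)/d}\,n^{-2/d}M_i^2=k^{-2/d}|K|^{1/d-1}\operatorname{cof}H_i.$$
Hence the $P$-weighted loss of all tile cells is at most
$$(1+\epsilon)^4\frac{\kappa_d+\epsilon}dN|K|^{1/d-1}k^{-2/d}\int\operatorname{tr}\big(\operatorname{cof}(H)\nabla^2\phi\big).$$
By (8), the integral is at most $d|K|$.

The partition does not depend on $\phi$ and has at most $(1+2\epsilon)k+1$ cells. Since $U_k$ is nonincreasing,
$$\limsup_k k^{2/d}U_k\le(1+2\epsilon)^{2/d}\Big[(1+\epsilon)^4(\kappa_d+\epsilon)N|K|^{1/d}+C\zeta\epsilon^{-2/d}\Big].$$
Let $\zeta\to0$ and then $\epsilon\to0$.

For $W_k$, use the random partition of Lemma 3(b) in the same construction. The bound on the number of cells and the uncovered set are deterministic. For every smooth $\phi\in\mathcal F(K)$, the expected loss obeys the same estimate with $\gamma_d$ in place of $\kappa_d$. Some realization is no worse than the expectation, so this bounds $V_k(P,\phi)$ uniformly in $\phi$. $\square$

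## Proof of Theorem 2:

Let $\nu$ be a vague subsequential limit of the centroid measures, and let $\rho$ be the density of its absolutely continuous part. Theorem 1 and (11) give
$$\int\rho_*^{(d+2)/d}\rho^{-2/d}\le1.$$
This is the equality case of (9), so $\rho=\rho_*$. Since $\nu$ has mass at most one, it has no singular part.

Thus the whole sequence converges vaguely to $\rho_*\,dx$. The limit has mass one and each $\nu_k$ has mass at most one, so the convergence is weak. $\square$

## Proof of Theorem 3:

We use two standard interpolation formulas. On an interval of length $l$, the linear interpolant of $q$ exceeds $q$ by $l^3/12$ in integral. On a triangle $T$ with sides $l_1,l_2,l_3$, the excess is
$$\frac{|T|(l_1^2+l_2^2+l_3^2)}{24}\ge\frac{|T|^2}{2\sqrt3}. \tag{12}$$
The inequality is Weitzenböck's, with equality for equilateral triangles.

*Lower bounds.* Let $\Pi$ partition $B$ into at most $n$ cells, and put $m=\lceil n^{2/(2d-1)}\rceil$. Let $\Gamma$ consist of the centroids together with the grid of mesh $1/m$ on $\partial B$, corners included. Then $\#\Gamma\le(1+o(1))n$ and $m^{-2}=o(n^{-2/d})$.

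For $x\in B$, let $\chi(x)$ be the minimum of $\sum_{b\in\Gamma}\beta_bq(b)$ over convex combinations with $\sum\beta_bb=x$. This is the Delaunay interpolant of $q$. It is convex and piecewise linear, and equals $q$ on $\Gamma$. At the minimizing weights,
$$\chi(x)-q(x)=\tfrac12\sum_b\beta_b|b-x|^2\ge\tfrac12\operatorname{dist}(x,\Gamma)^2. \tag{13}$$

On $\partial B$ we have $\chi-q<d/m^2$. Hence $\phi=\max(q,\chi-d/m^2)$, extended by $q$ outside $B$, belongs to $\mathcal G$. It equals $q$ at every centroid. By (1) and (3), uniformly in $\Pi$,
$$L(\Pi,\phi)=L(\Pi,q)+\int_B(\phi-q)\ge(\gamma_d-o(1))n^{-2/d}+\int_B(\chi-q).$$
We bound the last integral in three ways.

- In every dimension it is at least $(\gamma_d-o(1))n^{-2/d}$, by (13) and (3). Thus $\kappa_d\ge2\gamma_d$.
- For $d=1$ there are at most $n+1$ intervals, so it is at least $1/(12(n+1)^2)$. Thus $\kappa_1\ge\frac18$.
- For $d=2$ the triangulation has at most $2\#\Gamma$ triangles. By (12) and the Cauchy-Schwarz inequality, the integral is at least $1/(4\sqrt3\,\#\Gamma)$. Thus $\kappa_2\ge\gamma_2+\frac1{4\sqrt3}=\frac7{18\sqrt3}$.

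*Upper bounds.* Let $\Lambda$ be a lattice of covolume one, with Voronoi cell $V$ and covering radius $r$. Let $I_h$ denote linear interpolation on a periodic Delaunay triangulation of $\Lambda$, scaled by $h$. The function $e=I_1q-q$ is periodic. We claim that
$$\kappa_d\le\int_Vq+\int_Ve. \tag{14}$$

Let $\phi=q+u\in\mathcal G$. Convexity gives $\phi\le I_h\phi$, that is,
$$u(x)\le I_hu(x)+h^2e(x/h).$$
Both $u$ and $I_hu$ vanish outside an $O(h)$-neighborhood of $B$. By periodicity, each nodal basis function has integral $h^d$. Integrating over that neighborhood gives, uniformly in $\phi$ as $h\to0$,
$$\int u-h^d\sum_{a\in h\Lambda}u(a)\le(1+o(1))h^2\int_Ve.$$

There are $n=(1+o(1))h^{-d}$ Voronoi cells of $h\Lambda$ meeting $B$. By central symmetry, their centroids are the lattice points. Their total loss is therefore
$$nh^{d+2}\int_Vq+\int u-h^d\sum_{a\in h\Lambda}u(a)\le(1+o(1))\,n^{-2/d}\int_V(q+e).$$
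Intersecting these cells with $B$ proves (14).

For $\Lambda=\mathbb Z$, the bound (14) is $\frac1{24}+\frac1{12}$. For the hexagonal lattice it is $\frac5{36\sqrt3}+\frac1{4\sqrt3}$, by (12). These match the lower bounds, so $\theta_1=3$ and $\theta_2=14/5$.

In general, $q\le r^2/2$ on $V$. On a Delaunay simplex with circumcenter $c$ and circumradius $r'\le r$, we have $2e(x)=r'^2-|x-c|^2\le r^2$. Hence $\kappa_d\le r^2$.

By [12], there are lattices of covolume one with covering density $\omega_dr^d\le c_0d^2$, for an absolute constant $c_0$. The lower bound on $\gamma_d$ stated after (3) now gives
$$\theta_d\le2\Big(1+\frac2d\Big)(c_0d^2)^{2/d}=2+O\Big(\frac{\log d}d\Big).\qquad\square$$
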